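# How Adaptive Can a Pruned Random Forest Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a random forest saves feature cost in two ways: it discards features, and it lets different examples acquire different features. We determine how much the second mechanism can add in a large forest. Let each split be chosen from $\lceil K^\beta\rceil$ random candidates among $K$ binary features, with $\beta<1$ fixed. Assume that each feature takes either value with probability at least a constant $p$ given the earlier ones, and that there are at least $K^{1+\Omega(1)}p^{-d}$ trees of depth $d=K^{o(1)}$. With high probability, every pruning can then be restricted to one fixed feature set while changing a vanishing fraction of its tree outputs. Buying that entire set costs at most $(1+o(1))\,p^{-\lfloor\beta/(1-\beta)\rfloor}$ times the expected cost of the pruning. So for $\beta<1/2$, no pruning algorithm asymptotically improves on static feature selection. For every $p<1/2$ and $\beta\ge1/2$, we show that the factor is optimal among prunings of the same forest, using population Gini or entropy splits. The first jump occurs at the customary choice of $\sqrt K$ candidates.

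## 1 Introduction

When features must be paid for at prediction time, the simplest way to meet a budget is to select a cheap subset and acquire it for every example. A decision tree can do much better, since an example pays only for its own path. A tree of depth $d$ may contain $2^d-1$ features and charge each example for $d$ of them.

Nan, Wang and Saligrama [1] bring this advantage to random forests (RFs). Their algorithm BudgetPrune finds the pruning that minimizes average tree error plus a multiple of the expected feature cost, where each example pays once per distinct feature. They name adaptivity as what separates it from sparse feature selection. They also test a baseline, GreedyPrune, which deletes whole features from the forest. On their Scene15 data, the baseline keeps up with BudgetPrune when each split sees 20 candidate features, and falls far behind when each split sees 120.

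We ask how far *any* pruning can improve on feature selection. For large forests on noisy binary features, the answer is a staircase in the number $m$ of candidates per split.

| Exponent $\beta$ in $m=\lceil K^\beta\rceil$ | $[0,\frac12)$ | $[\frac12,\frac23)$ | $[\frac23,\frac34)$ | $[\frac r{r+1},\frac{r+1}{r+2})$ |
|---|---|---|---|---|
| Largest factor saved by adaptivity | $1$ | $p^{-1}$ | $p^{-2}$ | $p^{-r}$ |

*Table 1: Supremum of the cost saving over static selection, at asymptotically equal average tree error. The features are $p$-noisy (Section 2) with $p<1/2$, the depth is $d=K^{o(1)}$, and there are at least $K^{1+\Omega(1)}p^{-d}$ trees.*

Our results are as follows.

**(i)** Theorem 3.3 bounds from below the cost of all prunings at once. Under the assumptions of Table 1, it allows any labels, costs and split criterion, and strongly correlated features. A better pruning objective or more computation cannot evade it.

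**(ii)** Theorem 4.2 attains every step, for trees split by population impurity. In one version, a pruning has vanishing vote error. Yet every pruning with a static budget smaller than the table requires, by any fixed factor, errs on almost half of the examples. The same holds for every forest GreedyPrune could produce on that budget.

**(iii)** Theorem 3.5 treats real-valued features that are independent given a latent variable. For $\beta<1/2$, depth $K^{o(1)}$ and just $K^{1+\Omega(1)}$ trees, acquisition can adapt essentially only to that variable.

**Related Work:** The closest work is [1], which optimizes over the prunings of a given forest and compares with feature deletion experimentally. Cost-aware tree growing is studied in [2], and static cost-constrained selection for RFs in [3]. Harviainen et al. [4] prove that optimal ensemble pruning under a size criterion is NP-hard. Their result concerns finding a pruning, whereas ours concerns which prunings exist. We know of no earlier bound relating the value of adaptive acquisition to the feature subsampling in Breiman's RF [5].

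Our lower bound borrows from the theory of sunflowers. Extracting a core and applying Janson's inequality to the remainder goes back to Rossman [6]. The formulation through spread families follows Alweiss et al. [7] and Kupavskii and Zakharov [8]. The noise model is that of Santha and Vazirani [9], and Lemma 3.2 is a variant of McDiarmid's coupling [10]. Theorem 3.5 uses the collision argument of Benjamini, Schramm and Wilson [11]. What is new here is the resulting limit on pruning and the forests that attain it.

## 2 Adaptive and Static Acquisition

**Forests:** There are $K\ge3$ features, which are binary except in Theorem 3.5. Fix the training set. The forest $F$ consists of $T$ independent trees of depth at most $d$, each grown one node at a time from the root. A node draws a fresh uniform $m$-subset of $[K]$, and then either becomes a leaf or splits on one of these *candidates*. The decision may use the data, the costs, a bootstrap sample, private randomness and the draws made so far in that tree. A binary feature is tested at most once on a path. We write $\alpha=m/K$.

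A *pruning* $P$ turns some internal nodes into leaves and removes their descendants. For $S\subseteq[K]$, the pruning $P|_S$ stops each path of $P$ at its first node whose feature is outside $S$. GreedyPrune searches among the forests $F|_S$.

**Cost:** Let $\mu$ be the test distribution of the features and let $c_k\ge0$ be their prices. Let $q_k(P)$ be the probability under $\mu$ that some tree of $P$ tests feature $k$. The cost in [1] and the static cost of a set are
$$C(P)=\sum_k c_kq_k(P),\qquad c(S)=\sum_{k\in S}c_k .$$
Any pruning that uses only features in $S$ costs at most $c(S)$.

**Error:** Errors are measured under a distribution $\nu$ of labeled examples that is fixed before the trees are grown. It may be the test distribution or the training sample. Every node stores a label and a vector of class probabilities.

Let $e(P)$ be the average error of the trees, which is the error term of BudgetPrune. As in [1], the forest predicts by averaging its leaf vectors. Its *margin* is the averaged probability of the true class minus the largest other one. Let $v_\gamma(P)$ be the probability that the margin is at most $\gamma$, so that $v_0$ is the vote error.

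Let $\operatorname{dist}(P,Q)$ be the probability, over $x\sim\nu$ and a uniform tree, that $x$ reaches different leaves in $P$ and $Q$. Changing a fraction of the trees moves the margin by at most twice that fraction. With Markov's inequality, this gives, for $\gamma>0$,
$$e(Q)\le e(P)+\operatorname{dist}(P,Q),\qquad v_0(Q)\le v_\gamma(P)+\tfrac2\gamma\operatorname{dist}(P,Q).\tag{1}$$

**Noise:** For $0<p\le1/2$, call $\mu$ *$p$-noisy* if, in some fixed order of the features,
$$p\le\Pr[x_j=1\mid x_1,\dots,x_{j-1}]\le1-p\qquad\text{for all }j .$$
For example, any distribution becomes $p$-noisy when each bit is flipped independently with probability $p$.

## 3 Pruning with Few Candidates

Define the *usage* $u_k(P)$ as the probability, over $x\sim\nu$ and a uniform tree of $P$, that the path of $x$ tests $k$. Then
$$\operatorname{dist}(P,P|_S)\le\sum_{k\notin S}u_k(P).\tag{2}$$
We will show that every feature either has usage far below $1/K$ or is acquired with constant probability.

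**Spread paths:** For $A\subseteq[K]$, let $\pi(A)$ be the probability, over $x\sim\nu$ and a uniform tree of $F$, that the path of $x$ tests every feature of $A$.

**Lemma 3.1.** *Let $\tau=(d+1)\ln K/T$. With probability at least $1-1/K$, every nonempty $A$ satisfies $\pi(A)\le2(d\alpha)^{|A|}+\tau$.*

*Proof.* Fix $x$ and a tree. There are at most $d^{|A|}$ assignments of distinct depths to the features of $A$. Given the past, a specified feature is a candidate at the next node of the path with probability $\alpha$. Hence the path tests all of $A$ with probability at most $(d\alpha)^{|A|}$.

Now $X=T\pi(A)$ is a sum of independent variables in $[0,1]$, so
$$\mathbb E e^X\le e^{(e-1)\mathbb EX}\le\exp\big(2T(d\alpha)^{|A|}\big).$$
The claimed bound therefore fails for $A$ with probability at most $e^{-T\tau}=K^{-d-1}$. There are at most $K^d$ nonempty sets of size at most $d$, and larger sets have $\pi(A)=0$. ∎

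**Removing correlations:** A *literal* is a condition $x_j=b$. A *term* is a set of literals on distinct features. Let $L$ contain each of the $2K$ literals independently with probability $p$.

**Lemma 3.2.** *For every $p$-noisy $\mu$ and every family of terms,*
$$\Pr_{x\sim\mu}[x\text{ satisfies some term}]\ge\Pr[L\text{ contains some term}].$$

*Proof.* Induct on the number of features, the case of none being trivial. Let $a_\varnothing,a_0,a_1,a_{01}$ be the probability on the right conditioned on $L$ containing, respectively, neither literal of $x_1$, only $x_1=0$, only $x_1=1$, or both.

View these four cases as events in the remaining literals. No term contains both literals of $x_1$, so the fourth event is the union of the second and third. Each of those contains the first. Thus $a_0,a_1\ge a_\varnothing$ and $a_{01}\le a_0+a_1-a_\varnothing$. The right side is therefore at most
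$$(1-2p)a_\varnothing+p(a_0+a_1)\le\sum_{b}\Pr[x_1=b]\,a_b .$$
Given $x_1=b$, the other features are $p$-noisy. By induction, some term is then satisfied with probability at least $a_b$. ∎

**The lower bound:** The two lemmas lead to our main result.

**Theorem 3.3.** *Let $\mu$ be $p$-noisy and let $r\ge0$ be an integer. Put*
$$\kappa=\frac{16\,d\ln K}{p},\qquad\eta=\kappa^{r+1}K\left[2\Big(\frac{dm}{K}\Big)^{r+2}+\frac{p^{-d}\ln K}{T}\right],$$
*and suppose $\eta\le1$. With probability at least $1-1/K$ over the forest, the following holds for every pruning $P$. The set $S=\{k:u_k(P)\ge\eta/K\}$ satisfies*
$$\operatorname{dist}(P,P|_S)\le\eta,\qquad q_k(P)\ge p^r-K^{-2}\quad\text{for all }k\in S .$$
*In particular, $C(P)\ge(p^r-K^{-2})\,c(S)$ for every choice of prices.*

The proof is in the Appendix. A pruning can withhold feature $k$ from most examples only if the paths leading to $k$ agree on conditions that most examples fail. By Lemma 3.1, too few paths share $k$ and $r+1$ further features. So a feature with appreciable usage is guarded by at most $r$ conditions. They hold with probability at least $p^r$, and then some tree almost certainly reaches $k$.

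**Corollary 3.4.** *Fix $p$ and $0\le\beta<1$, and let $r=\lfloor\beta/(1-\beta)\rfloor$. Suppose that $\mu$ is $p$-noisy, $m\le\lceil K^\beta\rceil$, $d=K^{o(1)}$ and $T\ge K^{1+\Omega(1)}p^{-d}$. Then $\eta\le K^{-\Omega(1)}$. With probability $1-o(1)$, every pruning $P$ has a set $S$ such that, for all $\gamma>0$,*
$$c(S)\le(1+o(1))\,p^{-r}C(P),\qquad e(P|_S)\le e(P)+\eta,\qquad v_0(P|_S)\le v_\gamma(P)+2\eta/\gamma .$$
*If the node labels are majority labels under $\nu$, then also $e(F|_S)\le e(P)+\eta$. If $\beta<1/2$, a test example run through $P$ acquires all of $S$ with probability at least $1-1/K$.*

*Proof.* The choice of $r$ gives $(1-\beta)(r+2)>1$, and $\kappa=K^{o(1)}$. This bounds $\eta$. The displayed inequalities follow from Theorem 3.3 and (1). The forest $F|_S$ refines $P|_S$, and refinement cannot increase the error of majority labels. The last claim is a union bound over $S$ with $r=0$. ∎

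Fully grown trees can be treated by truncation. Suppose each tree has at most $N$ leaves and errors are measured on the test distribution. A path reaches depth $d$ with probability at most $N(1-p)^d$. Cutting at $d=\lceil p^{-1}\ln(NK)\rceil$ thus adds at most $1/K$ to the distance and does not raise the cost. For fixed $p$ and $\ln N=K^{o(1)}$, the required number of trees is polynomial in $N$ and $K$.

**Real-valued features:** Conditional independence lets us drop the binary and noise assumptions, as well as the factor $p^{-d}$. In the next theorem a split may be any test of one feature, and features may repeat along a path.

**Theorem 3.5.** *Suppose that under $\mu$ the features are independent given a latent variable $Z$, and let $0<\varepsilon<1$. For a pruning $P$, let $S(z)$ consist of the features that $P$ acquires with probability at least $1-\varepsilon$ given $Z=z$. With probability at least $1-1/K$ over the forest, the following holds for every $P$. The path of a test example in a uniform tree of $P$ tests a feature outside $S(Z)$ with probability at most*
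$$\frac1\varepsilon\left(\frac{2d^3m^2+1}{K}+\frac{7dK\ln K}{T}\right).$$

By definition, $C(P)\ge(1-\varepsilon)\,\mathbb E\,c(S(Z))$. When the bound is small, the pruning therefore does little more than select one feature set per value of $Z$. The proof is in the Appendix.

## 4 A Matching Construction

We now build data on which greedy splitting places $r$ guards in front of almost every useful feature. Throughout this section, prices equal one and errors are measured on the test distribution.

A *greedy forest* uses population impurities and population class probabilities. Each node splits on the candidate, not yet on its path, with the largest decrease in impurity. The impurity may be Gini or entropy. Ties are broken uniformly at random, and all paths have length $r+1$.

**The distribution:** Fix $p<1/2$, $r\ge1$ and $r/(r+1)\le\beta<1$, and let $m=\lceil K^\beta\rceil$. Then $\alpha\to0$ and $\alpha^{-(r+1)}\le K$. We will choose a small constant $0<\theta\le(1/2-p)/2$, and then a large constant $a\ge1$. Put
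$$s=p+\theta,\qquad\delta=\tfrac34\theta\sqrt{s(1-s)},\qquad b=\tfrac12a^{-r}.$$
The label $y\in\{-1,1\}$ has mean $-\zeta$, where $0\le\zeta=O(\theta)$. Constants in $O(\theta)$ and $O(\theta^2)$ depend only on $p$ and $r$. There are three kinds of features.

- There are $n_0=\lfloor a/\alpha\rfloor$ *gates*. Given $y$, they are independent and equal 1 with probability $s+\delta y$.
- Each set $A$ of $r$ gates has a block of $\lfloor b/\alpha\rfloor$ *probes*. Given $y$ and the gates, all probes are independent. A probe of $A$ equals 1 with probability $(1+\theta y)/2$ if every gate of $A$ equals 1, and with probability $1/2$ otherwise.
- The remaining features are *dummies*, which are independent fair coins.

The number of probes is $n=\binom{n_0}{r}\lfloor b/\alpha\rfloor\le K/2$. Since $n=\Theta(\alpha^{-(r+1)})$, we have $n_0=o(n)$ and $n\alpha\to\infty$. All the conditional probabilities above lie in $[p,1-p]$. Listing the gates first and averaging over $y$ shows that the distribution is $p$-noisy.

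**The splits:** Write $f_h=\mathbb E[y\mid x\text{ reaches }h]$. A probe is *unlocked* at $h$ if the path to $h$ sets all of its gates to 1.

**Lemma 4.1.** *Let $\theta$ be sufficiently small, and let the path to $h$ consist of at most $r$ gate tests. Either impurity ranks unlocked probes strictly above unused gates, and unused gates strictly above all other unused features. The unlocked probes tie with each other, as do the unused gates. At the root, all probes tie and rank strictly above dummies.*

*Proof.* Each test on the path, and any one further test, has likelihood ratio $1+O(\theta)$ between the labels. So $f=O(\theta)$ at $h$ and at the children of every possible split.

For an unused feature $k$, let $2D=\Pr[x_k=1\mid h,y=1]-\Pr[x_k=1\mid h,y=-1]$. The variance of $f$ over the two children is
$$V=\frac{\operatorname{Cov}(y,x_k\mid h)^2}{\operatorname{Var}(x_k\mid h)}=\frac{(1-f_h^2)^2D^2}{\operatorname{Var}(x_k\mid h)} .$$
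The Gini decrease is $V/2$. Entropy in nats has second derivative $-1/(1-f^2)$ as a function of $f$, so its decrease is $(1+O(\theta))V/2$. There are four cases.

- An unlocked probe has $D=\theta/2$ and $V=(1+O(\theta))\theta^2$.
- An unused gate has $D=\delta$ and $V=(9/16+O(\theta))\theta^2$.
- The gates of any other probe all equal 1 with probability at most $1/2$, given $h$ and either label. So $0\le D\le\theta/4$ and $V\le(1/4+O(\theta))\theta^2$. At the root, $D>0$.
- A dummy has $V=0$.

This gives the rankings. The ties follow by symmetry. ∎

**The separation:** Call a pruning $Q$ a *selection with budget $B$* if it contains at most $B$ distinct features, or if $Q=F|_S$ for some $S$ and $C(Q)\le B$. The second alternative covers every possible output of GreedyPrune, charged only for the features that examples actually acquire.

**Theorem 4.2.** *Fix $0<p<1/2$, an integer $r\ge1$, $\beta\in[r/(r+1),1)$, $1\le G<p^{-r}$ and $\varepsilon>0$. Let $m=\lceil K^\beta\rceil$ and $T\ge K^{1+\Omega(1)}$. There is a constant $g>0$ with the following property. For each of (a) and (b) and all large $K$, there is a $p$-noisy distribution with binary labels whose greedy forest has, with probability $1-o(1)$, a pruning $P$ such that:*

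*(a) every selection $Q$ with budget $G\cdot C(P)$ has $e(Q)\ge e(P)+g$;*

*(b) $v_g(P)=o(1)$, while every selection $Q$ with budget $G\cdot C(P)$ has $v_0(Q)\ge1/2-\varepsilon$.*

The proof is in the Appendix. Most trees test $r$ gates and then, if possible, an unlocked probe. All $n$ probes contribute about equally, but an example unlocks only about $p^rn$ of them.

Take $r=\lfloor\beta/(1-\beta)\rfloor$. Part (a) and Corollary 3.4 establish Table 1. In part (b), the corollary supplies a static set of size $(1+o(1))p^{-r}C(P)$ with vote error $o(1)$. So the same factor is sharp for the vote.

### 4.1 Discussion & Closing Comments

**(i) The candidate size limits adaptivity.** Feature subsampling keeps trees from agreeing on which questions to ask first, and adaptive acquisition needs that agreement. Under the assumptions of Corollary 3.4, with $\beta<1/2$ and majority node labels, the family searched by GreedyPrune asymptotically contains the best tradeoff between cost and average tree error. We do not claim that greedy search finds it.

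**(ii) The Scene15 experiment.** That dataset has $184\times15=2760$ features, so the candidate sizes 20 and 120 in [1] lie on opposite sides of $\sqrt K\approx53$. This is only suggestive. The features are real-valued and the forest has 500 trees, so our theorems give no useful bound there.

**(iii) Scope.** The lower bounds concern forests with more trees than features, in which a tree pruned to its root still votes. They do not limit methods that keep a few trees and renormalize, or votes whose margin is of order $\eta$ or less. The construction compares prunings of one forest and does not rule out retraining on the selected features. We leave open the best dependence of $T$ on $d$ in Theorem 3.3.

## 5 Appendix

### 5.1 Proof of Theorem 3.3

We use the weighted form of Janson's inequality [12, Remark 3]. Let $L$ be a random set with independent elements, let $\sigma_i$ be nonempty sets, and let $X=\sum_i w_i\mathbf 1[\sigma_i\subseteq L]$ with $w_i>0$. Then
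$$\Pr[X=0]\le e^{-(\mathbb EX)^2/\bar\Delta},\qquad\bar\Delta=\sum_{\sigma_i\cap\sigma_j\ne\varnothing}w_iw_j\Pr[\sigma_i\cup\sigma_j\subseteq L].\tag{3}$$
The sum is over ordered pairs $(i,j)$, including $i=j$.

Assume the event of Lemma 3.1, which does not depend on the pruning. Fix $P$. The distance bound follows from (2). It remains to bound $q_k(P)$ for a fixed $k\in S$.

**Finding a core.** Let $H$ be the set of internal nodes of $P$ that test $k$. For $h\in H$, let $\sigma_h$ be the term describing the path to $h$. It has fewer than $d$ literals and does not involve $k$. Define
$$w(h)=\frac1T\Pr_\nu[x\text{ satisfies }\sigma_h],\qquad W(\sigma)=\sum_{h\in H:\ \sigma\subseteq\sigma_h}w(h).$$
A path contains at most one node of $H$, so $W(\varnothing)=u_k(P)\ge\eta/K$.

Among terms with at most $r$ literals, choose $\rho$ to maximize $\kappa^{|\rho|}W(\rho)$. Call the maximum $W^*$, so that $W^*\ge\eta/K$. We claim that every term $\sigma$ satisfies
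$$W(\sigma)\le W^*\kappa^{-|\sigma|}+\tau .\tag{4}$$
This follows from maximality if $|\sigma|\le r$, and $W(\sigma)=0$ if $\sigma$ involves $k$. Otherwise let $\ell=|\sigma|\ge r+1$. The assumption $\eta\le1$ gives $2dm(\kappa d\alpha)^{r+1}\le1$, and hence $\kappa d\alpha\le1$. Applying Lemma 3.1 to $k$ together with the features of $\sigma$ gives
$$W(\sigma)-\tau\le2(d\alpha)^{\ell+1}\le\kappa^{-\ell}\cdot2d\alpha\,(\kappa d\alpha)^{r+1}\le\kappa^{-\ell}\eta/K .$$
This proves (4).

**The remainder is spread.** Let $H'$ consist of the nodes $h\in H$ with $\rho\subseteq\sigma_h$ and $w(h)>0$. For these nodes put $\sigma'_h=\sigma_h\setminus\rho$ and $\lambda_h=w(h)/W(\rho)$. The weights $\lambda_h$ sum to one. The second summand of $\eta$ gives
$$\frac{\tau}{W(\rho)}\le\frac{\tau\kappa^rK}{\eta}\le\frac{(d+1)p^d}{\kappa}\le\frac{p^d}{16\ln K}.$$
Let $\chi$ be a subset of some $\sigma'_h$. Applying (4) to $\rho\cup\chi$ yields
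$$\sum_{h'\in H':\ \chi\subseteq\sigma'_{h'}}\lambda_{h'}\le\kappa^{-|\chi|}+\frac{p^d}{16\ln K}.\tag{5}$$

**Some remainder is satisfied.** We show that $x\sim\mu$ satisfies some $\sigma'_h$ with probability at least $1-K^{-2}$. This is immediate if one of them is empty. Otherwise, take $L$ as in Lemma 3.2 and set
$$X=\sum_{h\in H'}\lambda_h\,p^{-|\sigma'_h|}\,\mathbf 1[\sigma'_h\subseteq L].$$
Then $\mathbb EX=1$. A pair with nonempty intersection $I=\sigma'_h\cap\sigma'_{h'}$ contributes $\lambda_h\lambda_{h'}p^{-|I|}$ to $\bar\Delta$. Since $p\le1/2$,
$$p^{-|I|}\le2(p^{-|I|}-1)=2\sum_{\varnothing\ne\chi\subseteq I}(1/p-1)^{|\chi|}.$$
Sum over $h'$ using (5), then over nonempty $\chi\subseteq\sigma'_h$, and then over $h$. The result is
$$\bar\Delta\le2\left[\Big(1+\frac1{p\kappa}\Big)^d-1\right]+2p^{-d}\frac{p^d}{16\ln K}\le\frac1{4\ln K}+\frac1{8\ln K}<\frac1{2\ln K}.$$
Here we used $d/(p\kappa)=1/(16\ln K)$ and $e^t-1\le2t$ on $[0,1]$. By (3), $\Pr[X=0]\le K^{-2}$. Lemma 3.2 transfers this bound to $\mu$.

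Finally, exposing the features in order shows that $x$ satisfies $\rho$ with probability at least $p^r$. If $x$ satisfies both $\rho$ and $\sigma'_h$, then it reaches $h$ and acquires $k$. Therefore $q_k(P)\ge p^r-K^{-2}$. ∎

### 5.2 Proof of Theorem 3.5

Put $M=2(d\alpha)^2+7\ln K/T$. Call $x$ *bad* if some two distinct features occur together on more than $MT$ of its paths in $F$. For fixed $x$, the calculation in Lemma 3.1 bounds the probability of this by $K^2\cdot K^{-7}$. By Markov's inequality, with probability at least $1-1/K$ the bad set $B$ has $\mu(B)\le K^{-4}$. Assume this event.

Fix $P$, $z$ and $k\notin S(z)$. Let $H$ be the set of nodes of $P$ that test $k$ and have no ancestor testing $k$. The fraction of trees testing $k$ on $x$ is
$$Y(x)=\frac1T\sum_{h\in H}\mathbf 1[x\text{ reaches }h].$$
Let $u=\mathbb E[Y\mid z]$. Since $\Pr[Y=0\mid z]>\varepsilon$, we have $\operatorname{Var}(Y\mid z)\ge\varepsilon u^2$.

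Say that two nodes of $H$ *overlap* if some feature is tested at a proper ancestor of each. Nodes that do not overlap are reached independently given $z$. Such pairs therefore contribute at most $u^2$ to $\mathbb E[Y^2\mid z]$.

An example $x\notin B$ reaches $TY(x)$ nodes of $H$. Each has at most $d$ ancestor features, all different from $k$, and so overlaps at most $dMT$ of the nodes reached. An example in $B$ reaches at most $T^2$ ordered pairs. Hence
$$\varepsilon u^2\le dMu+\Pr[B\mid z],\qquad\text{so}\qquad u\le\frac{dM}{\varepsilon}+\sqrt{\frac{\Pr[B\mid z]}{\varepsilon}} .$$
Sum over $k\notin S(z)$ and average over $z$. By Jensen's inequality, the total is at most $(KdM+1/K)/\varepsilon$, which is the stated bound. ∎

### 5.3 Proof of Theorem 4.2

**Constants.** Choose $\theta\le\varepsilon$ sufficiently small in terms of $p$ and $r$, and so that $G(p+2\theta)^r=1-2\xi$ with $\xi>0$. Put
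$$\Delta=p^r\theta^2/2,\qquad g_0=\xi b\Delta/8,\qquad g=g_0/12 .$$
Since $b=a^{-r}/2$ decreases only polynomially in $a$, we can fix $a$ with $2^{r+2}e^{-a}\le g_0$. The estimates below are uniform in $\zeta$, which is chosen last.

**The shape of the forest.** Call a tree *regular* if every internal node has an unused gate among its candidates. A candidate set misses $\ell$ specified features with probability at most $e^{-\ell\alpha}$. For large $K$, a tree is therefore irregular with probability at most
$$(2^{r+1}-1)\,e^{-(n_0-r)\alpha}\le2^{r+1}e^{-a}\le g_0/2 .$$

By Lemma 4.1, a regular tree tests only gates, with one possible exception. The node reached by $r$ ones tests an unlocked probe whenever one is a candidate. Call a regular tree *useful* if it contains such a probe. For large $K$, a tree is useful with probability at least
$$1-g_0/2-e^{-b}-o(1)\ge b/2 .$$

The root's candidates contain no gate with probability $\prod_{i<m}\big(1-n_0/(K-i)\big)\to e^{-a}$. They contain no probe with probability at most $e^{-n\alpha}\to0$. So for large $K$, the root tests a probe with probability at least $e^{-a}/2$.

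The law of a tree is invariant under permuting the gates along with their blocks, permuting within a block, and permuting the dummies. These symmetries are transitive on each kind of feature. Also, $T/n\ge K^{\Omega(1)}$. Chernoff bounds and a union bound now show that, with probability $1-o(1)$:

1. at most $g_0T$ trees are irregular;
2. every probe occurs in at least $bT/(4n)$ useful trees;
3. every probe is tested at the root of some tree.

Assume these three properties.

**The pruning.** Let $P$ keep each regular tree whole and cut each irregular tree to its root. It acquires no dummies, and it acquires a probe only if all gates of that probe equal 1. Thus $C(P)\le n_0+n(p+2\theta)^r$. For large $K$,
$$G\cdot C(P)\le(1-\xi)n .$$

Every selection $Q$ with this budget omits at least $\xi n$ probes. This is clear for the first kind of selection. For $Q=F|_S$, property 3 shows that every example acquires every probe in $S$.

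For a pruning $R$, let $f_{R,t}(x)$ be the value of $f$ at the leaf that $x$ reaches in tree $t$. For $\phi(f)=|f|$ or $\phi(f)=f^2$, define
$$\Phi(R)=\frac1T\sum_t\mathbb E\,\phi(f_{R,t}(x)).$$
Each summand lies in $[0,1]$. By Jensen's inequality, it cannot increase under pruning.

Suppose that the probe split of every useful tree raises its summand by at least $\Delta$. We verify this below in both cases. By property 2, $Q$ loses at least $\Delta$ relative to $P$ in at least $\xi bT/4$ useful trees. It gains nothing in the other regular trees, and at most 1 in each irregular tree. Hence
$$\Phi(Q)\le\Phi(P)-\xi b\Delta/4+g_0=\Phi(P)-g_0 .\tag{6}$$

**Part (a).** Take $\phi(f)=|f|$ and
$$\zeta=\frac{(s+\delta)^r-(s-\delta)^r}{(s+\delta)^r+(s-\delta)^r}=O(\theta).$$
The probe node of a useful tree then has $f=0$, and its children have $f=\pm\theta$. It is reached with probability at least $p^r$, so the split gains at least $p^r\theta\ge\Delta$. Since $e=(1-\Phi)/2$, inequality (6) gives $e(Q)\ge e(P)+g_0/2$.

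**Part (b): the mean vote.** Take $\phi(f)=f^2$ and $\zeta\in[0,\theta]$. By the proof of Lemma 4.1, the probe split gains at least $p^r(1-O(\theta))\theta^2\ge\Delta$. So (6) holds.

For any pruning $R$, the margin is $y\bar f_R$, where $\bar f_R=T^{-1}\sum_tf_{R,t}$. Leaf values are conditional expectations of $y$, so $\mathbb E\bar f_R=-\zeta$ and $\mathbb E[y\bar f_R]=\Phi(R)$. It follows that
$$\mathbb E[y\bar f_R\mid y=1]=\frac{\Phi(R)-\zeta}{1-\zeta},\qquad\mathbb E[y\bar f_R\mid y=-1]=\frac{\Phi(R)+\zeta}{1+\zeta}.\tag{7}$$

Let $\psi(\zeta)=\mathbb E_F\Phi(P)-\zeta$. Until a tree becomes irregular, its splits are determined by the draws, the ranking in Lemma 4.1 and uniform tie-breaking. So the law of the splits in $P$ does not depend on $\zeta$, and $\psi$ is continuous.

We have $\psi(0)\ge b\Delta/2>g_0/2$. All leaf values of $P$ are $O(\theta)$, so $\psi(\theta)=O(\theta^2)-\theta<0$. Choose $\zeta$ with $\psi(\zeta)=g_0/2$. This choice depends on $K$ but not on the realized forest. By Hoeffding's inequality and (6), with probability $1-o(1)$,
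$$\Phi(P)-\zeta\ge g_0/3,\qquad\Phi(Q)-\zeta\le-g_0/3\tag{8}$$
for every selection $Q$ within the budget.

**Part (b): concentration.** Define the *footprint* of a tree of $F$ as its features together with the gates of its probes. A footprint has at most $J=(r+1)2^{r+1}$ elements. Given $y$, trees with disjoint footprints have independent outputs, however they are pruned.

For large $K$, each kind of feature has at least $n_0$ members. By symmetry, a fixed feature lies in a footprint with probability at most $J/n_0$. The fraction of ordered pairs of trees with intersecting footprints therefore has mean at most $J^2/n_0+1/T=o(1)$. By Markov's inequality, this fraction is $o(1)$ with probability $1-o(1)$. On that event, $\operatorname{Var}(\bar f_R\mid y)=o(1)$ uniformly over all prunings $R$.

By (7) and (8), the mean margin of $P$ is at least $g_0/6=2g$ on each class. Chebyshev's inequality gives $v_g(P)=o(1)$. The mean margin of $Q$ on the positive class is at most $-g_0/3$, so $Q$ misclassifies a $1-o(1)$ fraction of that class. The class has probability $(1-\zeta)/2\ge(1-\varepsilon)/2$. Hence $v_0(Q)\ge1/2-\varepsilon$ for large $K$. ∎
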